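# Enough Visible Atoms and Unique Solutions: An Oracle Making UP = NP with an Infinite Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modular equivalence of SMODELS program modules can be verified by two solver calls if the modules have *enough visible atoms* (EVA). The best known bounds for verifying the EVA property itself are coNP-hardness and membership in $\Pi_2^p$. This paper explains the gap. The problem is complete for the class given by the quantifier prefix "for all, there is exactly one", and no fixed number of NP queries decides it unless the polynomial hierarchy collapses. Three oracles are then constructed, each of which makes the polynomial hierarchy infinite. Relative to the first, the problem is $\Pi_2^p$-complete. Relative to the second, it belongs to $\mathrm{P^{NP}}$. Relative to the third, it is neither NP-hard under many-one reductions nor in $\Sigma_2^p$. Its unrelativized $\Pi_2^p$-completeness remains open, but relativizing arguments cannot settle it, even assuming an infinite hierarchy. The first oracle is the main result. It satisfies $\mathrm{UP}=\mathrm{NP}$, and so gives a negative relativized answer to the long-standing question whether $\mathrm{UP}=\mathrm{NP}$ collapses the polynomial hierarchy.

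**Keywords:** answer set programming, module system, hidden atoms, unambiguous computation, polynomial hierarchy, relativization

## 1 Introduction

In answer set programming (ASP), each solution of a problem should be represented by one stable model of a program. Auxiliary atoms put this principle at risk, since several stable models may look the same once those atoms are hidden. The module architecture of Oikarinen and Janhunen (2008) insists on the principle: two modules are modularly equivalent only if their stable models correspond one-to-one. Verifying equivalence therefore involves counting in general.

Their remedy is the *EVA property*, which requires every interpretation of the visible atoms to determine the hidden ones uniquely. For such modules, equivalence is verified by two calls to a solver. Two questions remain. First, can a solver also verify the EVA property? The problem is only known to be coNP-hard and in $\Pi_2^p$ (Janhunen and Oikarinen 2007, Proposition 4.14). Second, can a module with duplicate solutions be rewritten efficiently into one without them?

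Such questions are usually answered by a completeness result for a level of the polynomial hierarchy (PH), or by showing that a positive answer collapses PH. We obtain one answer of the latter kind, and then show that relativizing arguments, that is, arguments valid for every oracle, cannot provide the expected further ones. In particular, the second question is equivalent to whether $\mathrm{UP}=\mathrm{NP}$, and our main theorem is the following.

> There is an oracle relative to which $\mathrm{UP}=\mathrm{NP}$ and the polynomial hierarchy is infinite.

The plan is as follows. Section 2 reviews earlier work on unique solutions, and Section 3 recalls modules and oracles. In Section 4, we identify the class for which EVA verification is complete, and we rule out any fixed number of solver calls unless PH collapses. We then state three oracle theorems. They show that, relative to oracles with an infinite hierarchy, EVA verification can be $\Pi_2^p$-complete, solvable with polynomially many NP queries, or neither. Section 5 derives the first two from a common scheme based on deleting one element of a sparse random set. Section 6 concludes, and the remaining proofs are in Appendix A.

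## 2 Uniqueness aspects of logic programming and complexity

Janhunen and Oikarinen (2007) introduced the EVA property in order to reduce equivalence checking to the search for stable models. It implies *separability*, which means that distinct stable models have distinct visible parts.

In complexity theory, UP is the class of languages having a polynomial-time verifier that accepts at most one witness per input. Blass and Gurevich (1982) studied the class US of problems asking whether there is exactly one witness. Valiant and Vazirani (1986) gave a randomized reduction from satisfiability to unique satisfiability. Chang et al. (1995) showed that the latter is not in co-DP unless PH collapses. Hierarchies built from unambiguous quantifiers were studied by Niedermeier and Rossmanith (1998). The prefix $\exists\exists!$ gives a $\Sigma_2^p$-complete problem (Marx 2008), whereas the EVA property has the prefix $\forall\exists!$.

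Two strong forms of uniqueness are known to collapse PH. One is the ability of an NP machine to output a unique satisfying assignment of every satisfiable formula (Hemaspaandra et al. 1996). The other is the efficient isolation of a satisfying assignment with probability noticeably above $2/3$ (Dell et al. 2013). Both arguments need the unique witness to be an assignment of the original formula. The hypothesis $\mathrm{UP}=\mathrm{NP}$ permits witnesses of any form, and whether it collapses PH has remained open. To our knowledge, no relativized counterexample has been published either. See Fortnow (1999, 2021) for background on oracles with an infinite hierarchy and on open oracle questions.

## 3 Preliminaries: SMODELS program modules

### 3.1 Syntax and semantics

We follow Oikarinen and Janhunen (2008). A *module* is a quadruple $\mathbb P=\langle R,I,O,H\rangle$, where $I$, $O$, and $H$ are disjoint finite sets of input, output, and hidden atoms. The atoms of $I\cup O$ are *visible*. The set $R$ consists of choice rules and weight rules (Simons et al. 2002) with no input atoms in their heads. Basic rules are special weight rules, and $\sim$ denotes default negation.

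The reduct $R^M$ is obtained by evaluating the negative literals in $M$ and turning each remaining choice rule into rules for those of its head atoms that are in $M$. An interpretation $M$ is *stable* if it is the least model of $R^M$ together with the facts $M\cap I$. This can be checked in polynomial time.

The *hidden part* of $\mathbb P$ is $\langle R_{\mathrm h},I\cup O,H,\emptyset\rangle$. Here $R_{\mathrm h}$ consists of the rules that have hidden head atoms, with choice heads restricted to $H$.

**Definition 3.1.** A module has the *EVA property* if, for every $N\subseteq I\cup O$, its hidden part has exactly one stable model $M$ with $M\cap(I\cup O)=N$. A module is *separable* if no two of its stable models agree on $I\cup O$.

**Example 3.2.** Take the Hamiltonian cycle encoding of Oikarinen and Janhunen (2008) and hide everything but the input graph. The visible parts of the stable models are the Hamiltonian graphs. A graph occurs once for each of its Hamiltonian cycles, so the module is not separable in general. ■

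### 3.2 Oracles and complexity classes

An oracle is a set of binary strings, and $A\oplus B=\{0u\mid u\in A\}\cup\{1u\mid u\in B\}$. We write $\Sigma_k^Z$ and $\Pi_k^Z$ for the levels of PH relative to $Z$. Hardness refers to polynomial-time many-one reductions unless stated otherwise.

To relativize modules, we allow *external rules* $a\leftarrow Z(b_1,\dots,b_k)$, a simple form of the external atoms of Eiter et al. (2005). In the reduct, such a rule becomes the fact $a$ if the truth values of $b_1,\dots,b_k$ in $M$ form a string in $Z$. Otherwise it is dropped. We write $\mathrm{EVA}^Z$ for the set of these *$Z$-modules* that have the EVA property. The case $Z=\emptyset$ is the ordinary problem EVA.

Circuits have AND, NOT, constant, and oracle gates. We identify a circuit with its binary code $z$. We assume that the number of inputs, the number of gates, and the total fan-in are all less than $|z|$. Malformed codes count as unsatisfiable. The set $\mathrm{SAT}^Z$ of circuits satisfiable with oracle $Z$ is $\mathrm{NP}^Z$-complete.

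**Definition 3.3.** A language $L$ is in $\forall\mathrm{US}^Z$ if there are a polynomial $p$ and a predicate $V\in\mathrm P^Z$ such that
$$w\in L\iff \forall x\in\{0,1\}^{p(|w|)}\ \exists!\,y\in\{0,1\}^{p(|w|)}\ V(w,x,y).$$

We use one circuit lower bound, in the following form.

**Theorem 3.4 (Rossman et al. 2015).** For every $k$ there is an oracle machine defining a language $L_k^A\in\mathrm{PH}^A$ with the following property. For every fixed oracle $Z$, a uniformly random $A$ satisfies $L_k^A\notin\Sigma_k^{A\oplus Z}$ with probability one.

The theorem is usually stated without $Z$, so we recall why $Z$ is harmless. For each fixed $d$, Rossman et al. give explicit depth-$d$ formulas on $N$ variables with which circuits of depth $d-1$ and size $2^{N^{1/(6(d-1))}}$ agree on at most a $1/2+o(1)$ fraction of inputs. On input $0^n$, the language $L_k^A$ evaluates such a formula on bits of $A$ of length $n$, with $d=k+2$ and $N=2^{\Theta(n)}$. Whatever $Z$ is, a $\Sigma_k$ machine yields a circuit of depth $k+1$ and size $2^{n^{O(1)}}$ in the bits of $A$. Conditioned on any finite part of $A$, the machine thus decides $L_k^A$ with probability at most $2/3$. By Lebesgue's density theorem, the unconditional probability is zero.

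## 4 Verifying the EVA property

### 4.1 Completeness and a lower bound

For a circuit $C(x,y)$ with output gate $o$, let $R_C$ consist of the following rules:

- a choice rule $\{y_i\}\leftarrow$ for each bit of $y$;
- a rule $g\leftarrow a,b$, or $g\leftarrow{\sim}a$, or $g\leftarrow Z(b_1,\dots,b_k)$ for each AND, NOT, or oracle gate $g$, and a fact for each constant 1;
- the rule $f\leftarrow{\sim}f,{\sim}o$, where $f$ is a new atom.

By induction along the gates, the stable models for a given input $x$ correspond one-to-one to the strings $y$ with $C^Z(x,y)=1$.

**Theorem 4.1.** For every oracle $Z$:

1. $\mathrm{EVA}^Z$ is complete for $\forall\mathrm{US}^Z$.
2. $\mathrm{EVA}^Z$ is $\Pi_2^Z$-complete if and only if it is $\mathrm{NP}^Z$-hard. Both hold if $\mathrm{UP}^Z=\mathrm{NP}^Z$.
3. $\mathrm{UP}^Z=\mathrm{NP}^Z$ if and only if every $Z$-module can be translated in polynomial time into a separable $Z$-module with the same interface and the same set of visible parts of stable models.

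*Proof.* (1) Membership follows from Definition 3.1, since stability is decidable in $\mathrm P^Z$. For hardness, compile $V(w,\cdot,\cdot)$ into a circuit $C$. Take the module with rules $R_C$, input atoms $x$, and all other atoms hidden.

(2) The class $\forall\mathrm{US}^Z$ lies between $\mathrm{UP}^Z$ and $\Pi_2^Z$. It is closed under reductions and under polynomially bounded universal quantification. Hence it equals $\Pi_2^Z$ exactly when it contains $\mathrm{NP}^Z$.

(3) The pairs $(\mathbb P,N)$ such that $N$ is the visible part of a stable model of $\mathbb P$ form a language in $\mathrm{NP}^Z$. Suppose it has an unambiguous verifier. For a given $\mathbb P$, compile the verifier into a circuit $C(N,y)$. Take $R_C$ together with a choice rule for each output atom, and hide all new atoms. This is the required translation.

Conversely, apply the translation to the module that encodes a circuit $C(y)$ and has no visible atoms. The result has one stable model if $C$ is satisfiable, and none otherwise. So $\mathrm{SAT}^Z\in\mathrm{UP}^Z$. □

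The next theorem concerns ordinary modules. It separates the verification of the EVA property from the verification of equivalence under that property.

**Theorem 4.2.** If EVA is decidable in polynomial time with a fixed number of NP queries, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ and PH collapses to its third level.

The proof is given in Appendix A.

### 4.2 Three oracles with an infinite hierarchy

One might hope to extend Theorem 4.2 to polynomially many queries, or to show that the $\Pi_2^p$-completeness of EVA would collapse PH. The following theorems exclude relativizing proofs of both.

**Theorem 4.3 (Main theorem).** There is an oracle $X$ such that $\mathrm{UP}^X=\mathrm{NP}^X$ and $\mathrm{PH}^X$ is infinite.

By Theorem 4.1, $\mathrm{EVA}^X$ is then $\Pi_2^X$-complete, and duplicate solutions can be removed from all $X$-modules in polynomial time.

**Theorem 4.4.** There is an oracle $Y$ such that $\mathrm{EVA}^Y\in\mathrm P^{\mathrm{NP}^Y}$ and $\mathrm{PH}^Y$ is infinite. In particular, $\mathrm{EVA}^Y$ is not $\Pi_2^Y$-hard even under Turing reductions.

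**Theorem 4.5.** There is an oracle $W$ such that $\mathrm{EVA}^W$ is neither $\mathrm{NP}^W$-hard nor in $\Sigma_2^W$, and $\mathrm{PH}^W$ is infinite.

Theorems 4.3 and 4.4 are proved in the next section. Theorem 4.5 needs only classical diagonalization and is proved in Appendix A.

## 5 Proving the oracle theorems using a general deletion scheme

### 5.1 Sparse random sets and inspections

Every nonempty string $z$ names a *block*. Its *cells* are the $8^{|z|}$ strings $zi$ with $|i|=3|z|$. We draw a set $S$ of cells as follows. Independently for each $z$, the block is empty with probability $e_{|z|}$, and otherwise it contributes one uniformly chosen cell. The members of $S$ are called *points*. We use $e_m=4^{-m}$ in Section 5.2 and $e_m=1/2$ in Section 5.3.

Each computation below depends on finitely many blocks, and we restrict $S$ to those blocks when analyzing it. If $c\in S$ lies in a block $z$ with $|z|=m$, then
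$$\Pr[S]=\pi(c)\Pr[S\setminus\{c\}],\qquad\text{where}\quad \pi(c)=\frac{1-e_m}{e_m\,8^m}\le 2^{-m}.$$

Suppose that a set $F(S')$ of cells is assigned to each outcome $S'$. Suppose also that every $S$ in an event $\mathcal E$ has a point $c$ with $c\in F(S\setminus\{c\})$. Choose one such $c$ for each $S$. The map $S\mapsto(S\setminus\{c\},c)$ is injective, so
$$\Pr[\mathcal E]\ \le\ \sum_{S'}\Pr[S']\sum_{c\in F(S')}\pi(c).\tag{1}$$

**Definition 5.1.** An *inspection with threshold $\ell$* is a deterministic procedure that halts on every $S$. It is initially given the points of all blocks with $|z|\le\ell$. Other blocks, and their cells, are called *long*. The procedure accesses $S$ by two operations.

- A *search* specifies a finite list of objects, each with a finite set of cells called its *support*. It returns the first object whose support is contained in $S$, or reports that there is none.
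- A *probe* tests whether one specified cell is in $S$.

A point is *seen* once it has been given initially, has occurred in the support of a returned object, or has been probed. A probe is *lucky* if it finds a point not seen before.

A search may examine exponentially many cells. The next lemma shows that searches are nevertheless of almost no help in guessing unseen points.

**Lemma 5.2.** Consider an inspection with threshold $\ell$.

1. If $c\in S$ is unseen at some moment of the run on $S$, then the run on $S\setminus\{c\}$ is identical up to that moment.
2. If every run makes at most $b$ probes and $2^\ell\ge 2b$, then the probability of at least $t$ lucky probes is at most $2^{-t}$.

*Proof.* (1) Use induction on the operations. The point $c$ was neither given nor probed. An object returned by a search still has its support in $S\setminus\{c\}$. An object that was passed over is still passed over, since the set has only shrunk.

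(2) Let $p_j$ be the probability of at least $j$ lucky probes. Suppose that the $(j+1)$st lucky probe on $S$ finds $c$. By (1), the run on $S\setminus\{c\}$ has at least $j$ lucky probes, and it probes the long cell $c$. Let $F(S')$ be the set of long cells probed on $S'$ if that run has at least $j$ lucky probes, and let it be empty otherwise. Inequality (1) gives $p_{j+1}\le b\,2^{-\ell}p_j\le p_j/2$. □

### 5.2 Unique solutions without a collapse

Let $e_m=4^{-m}$. Given an oracle $A$ and a set $S$, define
$$X=A\oplus B,\qquad B=\{zi\in S\mid z\in\mathrm{SAT}^X\}.$$
Thus the point of block $z$ is placed in the oracle exactly when the circuit $z$ is satisfiable. A circuit $z$ can query only cells of blocks $z'$ with $|z'|<|z|/4$. Hence $X$ is well defined by induction on $|z|$.

The points of $B$ will be the unique witnesses. The difficulty is that circuits can also ask whether a cell is *absent* from $B$.

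**Example 5.3.** Let $c$ be a cell of block $z'$, and let $z$ be a circuit stating that $c\notin B$. If $c$ happens to be in $S$, then $z$ is satisfiable exactly when $z'$ is not. Such negations can be nested, so the definition of $X$ involves an unbounded number of alternations. ■

We show that two levels of the hierarchy over $A\oplus S$ nevertheless suffice.

**Theorem 5.4.** For every fixed $A$, with probability one over $S$,
$$\mathrm{SAT}^X\in\mathrm P^{\mathrm{NP}^{A\oplus S}}.$$

The proof uses certificates in which only the positive answers are justified.

**Definition 5.5.** A *derivation* $D$ for a circuit $z$ consists of an input to $z$ and answers to its oracle gates under which $z$ outputs 1, subject to the following conditions.

- Queries to $A$ are answered correctly.
- Queries that address neither $A$ nor a cell are answered negatively.
- Every cell $z'i$ that is answered positively comes with a derivation for $z'$.

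We write $D^+$ and $D^-$ for the sets of cells answered positively and negatively anywhere in $D$, including its nested derivations. The support of $D$ is $D^+$.

The circuits nested directly under $z$ have total length at most $|z|/4$. So all circuits in $D$ have total length at most $2|z|$. In particular, $D$ has polynomial size and $|D^+|+|D^-|\le2|z|$. All these cells lie in blocks shorter than $z$.

**Lemma 5.6.** We have $z\in\mathrm{SAT}^X$ if and only if $z$ has a derivation $D$ with $D^+\subseteq S$ and $D^-\cap B=\emptyset$. Every such derivation satisfies $D^+\subseteq B$.

*Proof.* Use induction on $|z|$. If $z$ is satisfiable, take a satisfying input with the true oracle answers. Each positively answered cell is in $B$. It is therefore in $S$, and its block has a suitable derivation by induction.

Conversely, let $D$ be as stated. By induction, the block of each positively answered cell is satisfiable. Since the cell is in $S$, it is in $B$. So all oracle answers in $D$ are correct. □

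*Proof of Theorem 5.4.* Let the input $z_0$ have length $n$, and put $\ell=\lceil\log_2(28n^3)\rceil$. Our inspection classifies some blocks as *pending* and some as *decided*, either satisfiable or unsatisfiable. Initially, all blocks of length at most $\ell$ are decided by exhaustive evaluation, which takes time $2^{O(\ell)}$. The block $z_0$ is pending unless it is already decided.

While some block is pending, perform the following iteration.

1. Let $z$ be the first among the shortest pending blocks.
2. Call a derivation $D$ for $z$ *admissible* if $D^+\cap D^-=\emptyset$ and $D^-$ contains no seen point of a block decided satisfiable. Search for the lexicographically first admissible $D$ with $D^+\subseteq S$.
3. If there is none, decide that $z$ is unsatisfiable and end the iteration.
4. Otherwise probe all cells of $D^-$. If no probe is lucky, decide that $z$ and all blocks meeting $D^+$ are satisfiable.
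5. If some probe is lucky, keep $z$ pending. Make pending every undecided block that contains a point seen in this iteration.

The inspection aborts at its $2n$th lucky probe.

*Correctness.* Between iterations, every seen point lies in a pending or decided block. We show by induction that all decisions are correct.

A seen point of a block decided satisfiable belongs to $B$. Hence every derivation as in Lemma 5.6 is admissible. This justifies step 3.

For step 4, suppose that no probe is lucky, and let $c\in D^-\cap S$. Since $c\notin D^+$, the point $c$ was seen before this iteration. Its block is shorter than $z$, so it is not pending and must be decided. By admissibility it is decided unsatisfiable, so $c\notin B$. Thus $D^-\cap B=\emptyset$, and Lemma 5.6 justifies all decisions in step 4.

*Running time.* At most $2n$ iterations contain a lucky probe, and each creates at most $2n$ pending blocks. Every other iteration removes a pending block and creates none. So there are at most $1+2n+4n^2\le7n^2$ iterations and at most $14n^3$ probes.

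Given the current state, the conditions on $D$ in step 2 are decidable in $\mathrm P^{A\oplus S}$. The first such $D$ can therefore be found by prefix search with an $\mathrm{NP}^{A\oplus S}$ oracle. The whole inspection runs in polynomial time with that oracle.

*Probability of aborting.* By Lemma 5.2, this is at most $4^{-n}$ for each input of length $n$. The sum over all inputs converges. By the Borel–Cantelli lemma, almost surely only finitely many inputs cause an abort. Their answers can be stored in a table. □

*Proof of Theorem 4.3.* Choose $A$ uniformly at random, independently of $S$. Each of the following statements holds with probability one.

First, since $\sum_z4^{-|z|}$ converges, all but finitely many blocks contain a point. For these blocks, $B$ contains exactly one cell if $z\in\mathrm{SAT}^X$, and none otherwise. Guessing that cell shows that $\mathrm{SAT}^X\in\mathrm{UP}^X$. Hence $\mathrm{UP}^X=\mathrm{NP}^X$.

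Second, by Theorem 5.4 and Fubini's theorem, for all $k\ge2$,
$$\Sigma_k^X=\Sigma_{k-1}^{\mathrm{SAT}^X}\subseteq\Sigma_{k-1}^{\mathrm{SAT}^{A\oplus S}}=\Sigma_k^{A\oplus S}.$$

Third, by Theorem 3.4 with $Z=S$ and Fubini's theorem, $L_k^A\notin\Sigma_k^{A\oplus S}$ for all $k$.

Fix $A$ and $S$ for which all three statements hold. For every $k\ge2$, the language $L_k^A$ lies in $\mathrm{PH}^A\subseteq\mathrm{PH}^X$ but not in $\Sigma_k^X$. □

### 5.3 Verifying the EVA property with polynomially many queries

Now let $e_m=1/2$, so that $\pi(c)=8^{-|z|}$ for a cell $c$ of block $z$. Put $Y=Q\oplus S$, where $Q$ is a PSPACE-complete set. By Theorem 4.1, it suffices to decide whether $\forall x\,\exists!y\ C^Y(x,y)$ holds for a given circuit $C$. Let $n=|C|$.

A *term* $\tau$ of $x$ consists of a string $y$ and oracle answers under which $C(x,y)=1$. Queries that do not address cells must be answered correctly, and repeated queries must be answered consistently. Let $\tau^+$ and $\tau^-$ be the sets of cells answered positively and negatively. These sets are disjoint and have at most $n$ cells in total. The support of $\tau$ is $\tau^+$.

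A term $\tau$ is *true* in a set $\Gamma$ of cells if $\tau^+\subseteq\Gamma$ and $\tau^-\cap\Gamma=\emptyset$. The terms of $x$ that are true in $S$ correspond one-to-one to the solutions $y$.

Suppose that $x$ has no true term in $S$. A cell $c$ of an empty block is then *pivotal* for $x$ if $x$ has a true term in $S\cup\{c\}$. Let $\lambda_x(S)$ be the sum of $\pi(c)$ over the pivotal cells. Put $\lambda_x(S)=0$ if $x$ has a true term in $S$. Each block contributes at most 1, so $\lambda_x\le2^n$.

**Lemma 5.7.** Let $\Lambda=32n^3$. For every $x$, we have $\Pr[\lambda_x(S)\ge\Lambda]\le2^{1-4n}$.

The proof is given in Appendix A.

*Proof of Theorem 4.4.* Let $A$ be the set of names of nonempty blocks. We may generate $S$ by choosing $A$ uniformly and, independently, one cell in every block. Let $Z$ encode $Q$ and these cells. Then $A\in\mathrm{NP}^Y$ and $Y\in\mathrm P^{A\oplus Z}$. By Theorem 3.4, almost surely $L_k^A\in\mathrm{PH}^Y\setminus\Sigma_k^Y$ for all $k$. So $\mathrm{PH}^Y$ is infinite.

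We turn to the algorithm. It first uses one $\mathrm{NP}^Y$ query to reject if some $x$ has two solutions. It then runs the inspection below, which we analyze on all $S$, without conditioning on that query. Put
$$J=4n(\Lambda+1),\qquad b=2nJ+3n^2,\qquad \ell=\lceil\log_2(2b)\rceil.$$
Let $\Gamma$ denote the current set of seen points. A round has two steps.

1. Search for the first pair $(x,K)$ such that $x$ has no term true in $\Gamma\cup K$. Here the support $K$ ranges over sets of at most $3n$ cells of length at most $n$. If the search fails, accept. Otherwise $K$ becomes part of $\Gamma$.
2. Call a term $\tau$ of $x$ a *candidate* if $\tau^+\subseteq S$ and $\tau^-\cap\Gamma=\emptyset$, where $\Gamma$ is taken at the start of this step. By two searches, find the first two candidates, or as many as exist, and probe their negative cells. Reject if there is no candidate, or if two are found and both are true. Otherwise start the next round.

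The inspection aborts on reaching step 2 of round $J+1$. The condition on $\Gamma\cup K$ in step 1 is in PSPACE and can be tested using $Q$. So the inspection runs in polynomial time with an $\mathrm{NP}^Y$ oracle. Every true term is a candidate, so all rejections are correct.

*Wrong acceptance.* Fix $x_0$. For the analysis, extend each accepting run by at most $3n$ further steps. In each step, take the first term of $x_0$ that is true in the current seen set, and probe its negative cells until a probe is lucky. Stop if there is no such term or no lucky probe. The extended inspection makes at most $b$ probes.

Suppose that the run accepts although $x_0$ has no true term in $S$. Since the last search in step 1 failed, each of the further steps finds a term. That term is false in $S$, so the step makes a lucky probe. By Lemma 5.2, this has probability at most $2^{-3n}$. Summing over $x_0$, the algorithm accepts wrongly with probability at most $4^{-n}$.

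*Aborting.* Let $a_j$ be the probability of reaching step 2 of round $j$. Let $r_j$ be the probability of rejecting there for lack of a candidate. For $j\le J$,
$$a_{j+1}\le a_j-r_j.\tag{2}$$
A run survives this step in one of two ways.

(a) *A candidate $\sigma$ that was found is false.* Then $\sigma^-$ contains a point $c$. This point was unseen at the start of the step, and $c\notin\sigma^+$. By Lemma 5.2, the run on $S\setminus\{c\}$ reaches the step in the same state. Its candidates form a subset of the original ones and include $\sigma$. So $\sigma$ is again among the first two, and $c$ is one of the at most $2n$ cells probed in this step. By inequality (1), case (a) has probability at most $2n\,2^{-\ell}a_j\le a_j/2$.

(b) *There is exactly one candidate $\tau$, and it is true.* No term of $x$ is true in $\Gamma$, so there is a point $c\in\tau^+\setminus\Gamma$. The run on $S\setminus\{c\}$ reaches the step in the same state and finds no candidate. Moreover, $c$ is pivotal for $x$ in $S\setminus\{c\}$.

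Apply inequality (1) as follows. If the run on $S'$ rejects in round $j$ for lack of a candidate, let $F(S')$ be the set of cells pivotal for the current $x$. Otherwise let it be empty. By Lemma 5.7, case (b) has probability at most
$$\Lambda r_j+2^n\sum_x\Pr[\lambda_x\ge\Lambda]\ \le\ \Lambda r_j+2\cdot4^{-n}.$$

Thus $a_{j+1}\le a_j/2+\Lambda r_j+2\cdot4^{-n}$. Adding $\Lambda$ times (2) and rearranging gives
$$a_{j+1}-4^{1-n}\le\Bigl(1-\frac1{2\Lambda+2}\Bigr)\bigl(a_j-4^{1-n}\bigr).$$
Hence $a_{J+1}\le \exp(-2n)+4^{1-n}\le5\cdot4^{-n}$.

The algorithm therefore fails on a circuit of length $n$ with probability at most $6\cdot4^{-n}$. By the Borel–Cantelli lemma, it almost surely fails on only finitely many circuits, whose answers can be stored in a table. □

### 5.4 Comparison with earlier approaches

Coding the answers of a complete problem into the oracle itself goes back to Baker et al. (1975). Aaronson et al. (2022) combine such recursive coding with randomized encodings and circuit lower bounds. The counting in Lemma 5.2 is in the spirit of Razborov's (1995) proof of the switching lemma. The analysis of wrong acceptance adapts the certificate-querying argument of Blum and Impagliazzo (1987).

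What is particular to $X$ is that every NP machine can read the coded answers, so they cannot be concealed from the hierarchy. What remains concealed is where the witness of an *unsatisfiable* circuit would have been placed. Theorem 5.4 turns this into an exact simulation, after which the known circuit lower bound can be used as a black box.

There is no conflict with the collapse theorems recalled in Section 2. The unique witness provided by $X$ certifies satisfiability but does not select a satisfying assignment.

## 6 Conclusions

We have studied the uniqueness assumption on which the verification of modular equivalence rests. Verifying the EVA property is complete for $\forall\mathrm{US}$, and no fixed number of NP queries suffices for it unless PH collapses. Relative to oracles with an infinite hierarchy, three situations occur.

1. The problem is $\Pi_2^p$-complete, and indeed $\mathrm{UP}=\mathrm{NP}$ (Theorem 4.3).
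2. Polynomially many NP queries suffice (Theorem 4.4).
3. The problem is neither NP-hard nor in $\Sigma_2^p$ (Theorem 4.5).

We have not determined which situation, if any, holds without an oracle. Deciding whether EVA is $\Pi_2^p$-complete requires a non-relativizing argument or a hypothesis beyond the infinity of PH. By the main theorem, the same is true of any proof that $\mathrm{UP}\ne\mathrm{NP}$, and hence of any proof that duplicate solutions cannot be removed from modules in polynomial time.

## Appendix A Proofs

*Proof of Theorem 4.2.* The argument is a distributional variant of Kadin's (1988) argument for the Boolean hierarchy, using sampled minimax strategies as in Lipton and Young (1994).

A language decidable with a fixed number of NP queries belongs to the Boolean hierarchy (Beigel 1991). By Theorem 4.1, there are thus languages $L_1,\dots,L_k\in\mathrm{NP}$ such that the truth value of every $\forall\exists!$ sentence $\Phi$ equals $\sum_i(-1)^{i+1}[\Phi\in L_i]$. Put $m=2k+2$ and $\varepsilon=1/(4k)$.

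For formulas $\varphi_1,\dots,\varphi_m$, let $\Phi(\varphi_1,\dots,\varphi_m)$ state that, for every odd $h$ and every satisfying assignment of $\varphi_h$, the formula $\varphi_{h+1}$ has exactly one solution. This is a $\forall\exists!$ sentence: when the universally chosen assignment does not satisfy $\varphi_h$, require the witness to be all zeros. If the first $j$ formulas are uniquely satisfiable and the others are unsatisfiable, then $\Phi$ is true exactly when $j$ is even.

Let $\mathcal U_0$ and $\mathcal U_1$ be the sets of unsatisfiable and uniquely satisfiable formulas of length at most $n$. A *test* is a predicate $\varphi\mapsto[\Phi(\dots,\varphi,\dots)\in L_i]$ whose other arguments are fixed formulas of length at most $n$. We claim that, for any distributions $\mu_0$ on $\mathcal U_0$ and $\mu_1$ on $\mathcal U_1$, some test accepts $\mu_0$ with probability at least $\varepsilon$ higher than it accepts $\mu_1$.

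Draw the first $j$ arguments from $\mu_1$ and the others from $\mu_0$, independently. Let $p_{j,i}=\Pr[\Phi\in L_i]$ and $\Delta_{j,i}=p_{j+1,i}-p_{j,i}$. The truth value of $\Phi$ changes between $j$ and $j+1$, so $\sum_i|\Delta_{j,i}|\ge1$. If all $\Delta_{j,i}\ge-\varepsilon$, then $\sum_i\Delta_{j,i}\ge1-2k\varepsilon=1/2$ for each $j$. Summing over $0\le j<m$ gives $k\ge m/2$, a contradiction. So some $\Delta_{j,i}<-\varepsilon$. Fixing all arguments but the $(j+1)$st by averaging proves the claim.

By the minimax theorem, there is a distribution on tests that accepts every member of $\mathcal U_0$ with probability at least $\varepsilon$ higher than every member of $\mathcal U_1$. By Hoeffding's inequality and a union bound, some sample of $O(n/\varepsilon^2)$ tests approximates all these probabilities to within $\varepsilon/3$. Given the sample and a threshold, it is an NP predicate that at least that many tests accept. So an NP/poly predicate accepts all of $\mathcal U_0$ and rejects all of $\mathcal U_1$.

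The reduction of Valiant and Vazirani (1986) always preserves unsatisfiability. It makes a satisfiable formula uniquely satisfiable with inverse polynomial probability. For each input length, fix polynomially many random strings as advice, so that every satisfiable input becomes uniquely satisfiable under at least one of them. An input is unsatisfiable exactly when our predicate accepts all its images. Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which implies $\mathrm{PH}=\Sigma_3^p$ (Yap 1983). □

*Proof of Lemma 5.7.* Put $\varepsilon=1/(2n)$. Independently for each empty block, add a uniformly chosen cell with probability $\varepsilon$. Let $T$ be the set of added cells, and let $S^*=S\cup T$. Call $c\in T$ *critical* if some term $\tau$ of $x$ is true in $S^*$ and has $\tau^+\cap T=\{c\}$. Let $\mathcal E$ be the event that $x$ has no true term in $S$ and there are more than $4n^2$ critical cells. We bound $\Pr[\mathcal E]$ from both sides.

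*Upper bound.* Condition on $S^*$. Its members belong to $T$ independently, each with probability $\varepsilon/(1+\varepsilon)$. Repeatedly choose a term true in $S^*$ whose support contains no cell already known to be in $T$, and reveal which of its support cells are in $T$. Stop when no such term remains.

If a chosen term has no support cell in $T$, it is true in $S$ and $\mathcal E$ fails. Each step avoids this outcome with conditional probability at most $n\varepsilon=1/2$. When the process stops, every critical cell has been revealed. Each step reveals at most $n$ cells, so $\mathcal E$ requires more than $4n$ steps. Hence $\Pr[\mathcal E]\le2^{-4n}$.

*Lower bound.* Condition on a set $S$ with $\lambda_x(S)\ge\Lambda$. For each pivotal cell $c$, fix a term $\tau_c$ true in $S\cup\{c\}$. Necessarily $c\in\tau_c^+$.

The number of pivotal cells in $T$ is a sum of independent indicators, one per block, with mean $\nu=\varepsilon\lambda_x(S)\ge16n^2$. By Chebyshev's inequality, it exceeds $\nu/2$ with probability at least $3/4$.

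Given that a pivotal $c$ is in $T$, the set $\tau_c^-$ meets $T$ with probability at most $n\varepsilon/8=1/16$. By Markov's inequality, with probability at least $3/4$ this happens for fewer than $\nu/4$ pivotal cells of $T$. All other pivotal cells of $T$ are critical. So with probability at least $1/2$ there are more than $\nu/4\ge4n^2$ critical cells.

Therefore $\Pr[\lambda_x\ge\Lambda]\le2\Pr[\mathcal E]\le2^{1-4n}$. □

*Proof of Theorem 4.5.* By Theorem 4.1, it suffices to make PH infinite and to ensure $\mathrm{NP}^W\not\subseteq\forall\mathrm{US}^W\not\subseteq\Sigma_2^W$. There are countably many requirements, each saying that one machine errs on one test language. We show that every finite partial oracle has an extension meeting any given requirement. An error depends on finitely many oracle bits, so the requirements can then be met in turn.

*An infinite hierarchy.* The extensions of a finite partial oracle have positive measure. By Theorem 3.4, a given $\Sigma_k$ machine errs on $L_k^W$ for one of them.

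In the other two cases, take $n$ large and fix the oracle arbitrarily at all lengths but the one considered. Let $N=2^n$, and let $p$ bound the running time of the machine on $0^n$.

*$\mathrm{NP}^W\not\subseteq\forall\mathrm{US}^W$.* We adapt the argument of Blass and Gurevich (1982). The test language asks whether $W$ contains a string of length $n$. Suppose the machine is correct for every choice of these strings. For the empty choice, some $x$ has either no witness or at least two.

If $x$ has two witnesses, add a string queried by neither computation. The machine still rejects, which is wrong.

If $x$ has none, then for each string $u$ it has a witness under the choice $\{u\}$, and the corresponding computation queries $u$. Since $N>2p+1$, there are $u\ne v$ such that the computation for $u$ does not query $v$, and vice versa. Under $\{u,v\}$ both computations accept, and they are distinct. So the machine rejects, which is again wrong.

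*$\forall\mathrm{US}^W\not\subseteq\Sigma_2^W$.* The test language asks whether for every $u\in\{0,1\}^n$ there is exactly one $v\in\{0,1\}^n$ with $uv\in W$. View these oracle bits as a matrix with rows $u$. The positive instances are the $N^N$ graphs of functions.

A $\Sigma_2$ machine is a disjunction of at most $2^p$ CNFs of width $p$. If it is always correct, one CNF accepts only graphs of functions, and it accepts a set $\mathcal F$ of at least $2^{-p}N^N$ of them. We bound $|\mathcal F|$ by the coding argument of Paturi et al. (1999).

For $f\in\mathcal F$ and a row $u$, erasing the entry $(u,f(u))$ falsifies some clause. The literals of that clause in row $u$ are positive, and its other literals are false under $f$.

Generate a function row by row, in uniformly random order. Call the current row *restricted* if some clause meets it, has only positive literals in it, and has all its other literals falsified by earlier rows. In that case, choose the value uniformly among the at most $p$ entries offered by the first such clause. Otherwise choose it uniformly among all $N$ entries.

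Along any $f\in\mathcal F$, each row is restricted with probability at least $1/p$ over the order, and $f(u)$ is always among the choices. By convexity, $f$ is generated with probability at least $N^{-N}(N/p)^{N/p}$. Hence $|\mathcal F|\le N^N(p/N)^{N/p}<2^{-p}N^N$ for large $n$, a contradiction. □
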